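# Nonconvergence of Exact Regularization for Small Vortex and Plasma Patches with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Cara and Moreno proved that their exact regularization algorithm converges along subsequences for two free boundary problems from plasma physics and vortex theory. We show that, for the Heaviside nonlinearity, neither convergence of the whole sequence nor any rate can be added to this conclusion. In every smooth bounded planar domain, and for all sufficiently small values of the prescribed current or energy, we construct a positive $C^\infty$ threshold function for which the iterates fail to converge from a relatively open set of admissible starting points, for every regularization parameter $\lambda\ge0$. The limit points are local minimizers with smooth free boundaries. By the choice of the threshold function, the limit set of the centroids can be made a scaled copy of any nontrivial continuum that bounds a component of its complement, and the approach to the set of solutions can be made slower than any given rate.

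## 1. Introduction

This paper determines how much of a classical convergence statement can be strengthened when the data are smooth. Let $\Omega\subset\mathbf R^2$ be bounded, open and connected, with $C^\infty$ boundary. Let $\zeta$ be a positive function on $\overline\Omega$, and let $H$ be the Heaviside graph of height $\alpha>0$: $H(s)=0$ for $s<0$, $H(0)=[0,\alpha]$ and $H(s)=\alpha$ for $s>0$. We consider the *plasma problem*

$$(1.1)\qquad -\Delta u\in H(u-\zeta)\ \text{ in }\Omega,\qquad u=\beta\ \text{ on }\partial\Omega,\qquad -\int_{\partial\Omega}\frac{\partial u}{\partial n}=I,$$

and the *vortex problem*

$$(1.2)\qquad -\Delta u\in H(u-W\zeta)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \int_\Omega|\nabla u|^2=\eta .$$

The positive numbers $I$ and $\eta$ are given, while $\beta\in\mathbf R$ and $W>0$ are unknown.

These are problems (5.1), with $G(x,s)=\alpha(s-\zeta(x))_+$, and (6.1) of E. Fernández-Cara and C. Moreno [9]. Their algorithm depends on a parameter $\lambda>0$. For $\lambda=0$ it becomes the fixed-point method of [4], [5], also called the thresholding or rearrangement scheme. Theorems 5.11 and 6.7 of [9] state that subsequences of the iterates converge to solutions.

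Convergence of the whole sequence has since been obtained under further assumptions. For descent methods in general it follows from a Łojasiewicz inequality (see [1], [3], [22]). For the thresholding scheme with a mass constraint and constant $\zeta$, it was proved in one dimension in [13] and for large mass in [8]. Recently, L. Ferreri and I. Mazari-Fouquer [10] proved it on the flat two-dimensional torus near every smooth local minimizer, with no nondegeneracy assumption.

We show that such statements fail for (1.1) and (1.2) with a general $C^\infty$ function $\zeta$, even near smooth local minimizers. This happens in every domain, provided that $I/\alpha$ or $\eta/\alpha^2$ is small.

Nonconvergent descent sequences are well known in finite dimensions, where the objective can be chosen freely (see [1], [7], [16]). For differential problems, the closest examples are those of P. Poláčik with K. P. Rybakowski [18] and with F. Simondon [19]. They concern $u_t=\Delta u+f(x,u)$, where the whole function $f(x,u)$ is at one's disposal, and where nonconvergent orbits are exceptional because the flow preserves order [17]. Here the nonlinearity is fixed and discontinuous, only $\zeta(x)$ is free, and nonconvergence persists under perturbation of the starting point.

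Several ideas are borrowed. The reduction of a small patch to its position is a Lyapunov–Schmidt procedure (cf. [14]). The strategy of prescribing the reduced dynamics comes from [18], and the spiral valley from [16]. A Nash–Moser iteration is combined with a Radon transform, as in the construction of Zoll metrics [2], [11].

The main theorem is stated in Section 2. Section 3 associates with $\zeta$ a function of two real variables, and Section 4 shows that every sufficiently small smooth function arises in this way. Section 5 gives estimates for one step of the algorithm, which take the place of a center manifold. Section 6 contains the construction of the example.

## 2. The Algorithm and the Main Result

Let $S$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions, and $(\cdot,\cdot)$ the scalar product of $L^2(\Omega)$. The following notation allows us to treat the two problems together.

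| | $Q(p)$ | $Q_0$ | $J(p)$ | $v(p,\nu)$ | $\kappa$ |
|---|---|---|---|---|---|
| plasma | $\int p$ | $I$ | $(\zeta,p)-\frac12(Sp,p)$ | $Sp+\nu-\zeta$ | $1$ |
| vortex | $\frac12(Sp,p)$ | $\eta/2$ | $(\zeta,p)$ | $\nu Sp-\zeta$ | $\nu$ |

Thus $v=\nu Q'(p)-J'(p)$, where $Q'(p)$ is $1$ or $Sp$, and $J$ is the dual functional of [9]. The admissible set is

$$M=\{p\in L^2(\Omega);\ 0\le p\le\alpha,\ Q(p)=Q_0\},$$

endowed with the $L^1$ topology. For $p,p'\in M$ and every $\nu$, expanding the squares gives

$$(2.1)\qquad J(p')-J(p)=-(v(p,\nu),p'-p)-\frac\kappa2\,(S(p'-p),p'-p).$$

We call $p\in M$ *critical* if $p\in H(v(p,\nu))$ a.e. for some $\nu$. The critical points are the functions $-\Delta u$, where $u$ solves (1.1) with $\beta=\nu$, or (1.2) with $W=1/\nu$. The centroid of $p$ is $a(p)=\int xp\,/\int p$.

**ALGORITHM** ($\lambda\ge0$ is fixed).

(a) Take $p_0\in M$.

(b) Given $p_k$, find $\nu_{k+1}\in\mathbf R$ and $p_{k+1}\in M$ such that

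$$(2.2)\qquad p_{k+1}\in H\big(v(p_k,\nu_{k+1})+\lambda(p_k-p_{k+1})\big)\quad\text{a.e.}$$

For $\lambda>0$, (2.2) says that $p_{k+1}$ is the pointwise projection of $p_k+v/\lambda$ onto $[0,\alpha]$. This is iteration (5.3), respectively (6.5), of [9]. A step is always possible if $Q_0<Q(\alpha)$. Indeed, $Q(p_{k+1})$ increases with $\nu$ from $0$ to $Q(\alpha)$, and its jumps, which occur only for $\lambda=0$, are filled by the choice of $p_{k+1}$ on $\{v=0\}$.

**THEOREM 2.3.** *There is $c_\Omega>0$ with the following property. Assume that $0<I<c_\Omega\alpha$ in the plasma case, or that $0<\eta<c_\Omega\alpha^2$ in the vortex case. Let $\Gamma\subset\mathbf R^2$ be a compact connected set, with more than one point, which is the boundary of a component of its complement. Let $r_k$ be positive numbers tending to $0$.*

*Then there exist a positive $\zeta\in C^\infty(\overline\Omega)$ and a nonempty relatively open set $\mathcal U\subset M$ such that, for every $\lambda\ge0$, every sequence generated by* (2.2) *with $p_0\in\mathcal U$ satisfies:*

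(i) *The set of limit points of $a(p_k)$ is a translated and scaled copy of $\Gamma$. The sets of limit points of $p_k$ in $L^1(\Omega)$ and of $Sp_k$ in $H^1_0(\Omega)$ are homeomorphic to $\Gamma$.*

(ii) *Every limit point of $p_k$ is critical, is a local minimizer of $J$ on $M$, and is $\alpha$ times the characteristic function of a smooth Jordan domain.*

(iii) *For all large $k$, one has $|Sp_k-Sp|_{H^1_0}\ge r_k$ for every critical point $p$.*

For instance, $\Gamma$ may be any arc or any Jordan curve, even one of positive area.

Below, $\|\cdot\|_j$ is the $C^j$ norm, $B_r$ is the disc of radius $r$ about $0$, $B=B_1$, $\mathbf T=\mathbf R/2\pi\mathbf Z$, and $\mathbf R^2$ is identified with $\mathbf C$. We use the interpolation inequalities for $C^j$ norms, and the resulting bounds for products, compositions and inverse maps, which are linear in the highest norms [12, Appendix A].

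## 3. Reduction to a Function of Two Variables

Fix $x_0\in\Omega$. If $c_\Omega$ is small, there is a small $\varepsilon$ such that $\alpha1_{B_\varepsilon+x_0}\in M$. Replace $\Omega$ by $(\Omega-x_0)/\varepsilon$, and divide $p$, $\zeta$ and $\lambda$ by $\alpha$, $\alpha\varepsilon^2$ and $\varepsilon^2$, respectively. The algorithm keeps its form, and from now on $\alpha=1$ and $1_B\in M$. The Green function becomes

$$G(x,z)=L-\frac1{2\pi}\log|x-z|+g_\varepsilon(x,z),$$

where the constant $L$ tends to $\infty$, and $g_\varepsilon\to0$ in $C^\infty(\overline B_3\times\overline B_3)$, as $\varepsilon\to0$. We look for

$$(3.1)\qquad \zeta=\pi L+\phi+\zeta_1 .$$

Here $\phi$ is a small smooth function on $\mathbf R^2$ with bounded derivatives. The smooth function $\zeta_1\ge0$ vanishes on $B_{3/2}$ and plays no role until Lemma 3.7.

We use the coordinates $\xi=(|x|^2-1)/2$ and $\theta=\arg x$, so that $dx=d\xi\,d\theta$. For small $y\in C^1(\mathbf T)$, with $|y|\le1/8$, set

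$$E_y=\{\xi<y(\theta)\},\qquad X_y(\theta)=(1+2y(\theta))^{1/2}e^{i\theta},\qquad U_E(x)=\int_E(G(x,z)-L)\,dz .$$

For $E=E_y$ one has $v(1_E,\nu)=\kappa U_E+\gamma-\phi-\zeta_1$. In the plasma case $\gamma=\nu+L(|E|-\pi)$. In the vortex case $\gamma=L(\nu|E|-\pi)$, so that $\kappa=(\pi+\gamma/L)/|E|$. The constraint $1_E\in M$ reads $q_\varepsilon(E)=0$, where, respectively,

$$q_\varepsilon(E)=|E|^2-\pi^2\qquad\text{or}\qquad q_\varepsilon(E)=|E|^2-\pi^2+\frac1L\Big(\int_EU_E-\int_BU_B\Big).$$

We prescribe the centroid at the cost of a multiplier $\mu\in\mathbf R^2$. With $Z=(y,\gamma,\mu)$ and $E=E_y$, the equation to be solved is

$$(3.2)\qquad \mathcal F_\varepsilon(Z):=\Big(\big[\kappa U_E+\gamma+\mu\cdot(x-a(1_E))\big]\circ X_y,\ q_\varepsilon(E),\ a(1_E)\Big)=(\phi\circ X_y,\ 0,\ a).$$

It also makes sense for $\varepsilon=0$, with $g_0=0$ and $1/L=0$. For $\varepsilon=0$ and $\phi=0$ it is solved by $E=B+a$, $\gamma=0$, $\mu=0$. The corresponding function $y^0(a,\theta)=a\cdot e^{i\theta}+O(|a|^2)$ is smooth.

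**LEMMA 3.3.** *There is $\delta_0>0$ such that, for $|a|\le\delta_0$ and small $\varepsilon$ and $\|\phi\|_3$,* (3.2) *has a unique small solution $(y_a,\gamma_a,\mu_a)$. It is Lipschitz in $\phi\in C^1$ and smooth in $(a,\theta)$. Taking norms in $(a,\theta)$, one has*

$$(3.4)\qquad \|y\|_j+\|\gamma\|_j+\|\mu\|_j\le C_j(1+\|\phi\|_{j+1}).$$

*All constants are independent of $\varepsilon$. Moreover, $(y,\gamma,\mu)\to(y^0,0,0)$ in $C^j$ as $\varepsilon+\|\phi\|_{j+2}\to0$.*

*Proof.* We first check that $\mathcal F_\varepsilon$ is smooth near $0$ as a map of $C^1(\mathbf T)\times\mathbf R^3$ into itself. The contribution of $g_\varepsilon$ is clearly smooth. For the logarithmic part $U$ of $U_E$,

$$U(x)=-\frac1{4\pi}\int_{\partial E}\Big(\log|x-z|-\frac12\Big)(z-x)\cdot n,\qquad \nabla U(x)=\frac1{2\pi}\int_{\partial E}\log|x-z|\;n .$$

For $x=X(\theta)$ and $z=X(\theta+s)$, write

$$\log|x-z|=\log|e^{is}-1|+\log\Big|\frac{X(\theta+s)-X(\theta)}{e^{i(\theta+s)}-e^{i\theta}}\Big| .$$

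The quotient is linear in $X$, bounded from $C^1$ to $C^0$ uniformly in $s$, and equal to $1$ for $y=0$. Hence $U\circ X_y$ and $(\nabla U)\circ X_y$ are analytic in $y$ with values in $C^0$, and $U\circ X_y$ is analytic with values in $C^1$. The differential of $\int_EU_E$ is $\psi\mapsto2\int(U_E\circ X_y)\psi\,d\theta$, so $q_\varepsilon$ is smooth too. On a fixed ball, each derivative of $\mathcal F_\varepsilon$ is bounded and converges uniformly to that of $\mathcal F_0$.

Now $U_B=-\xi/2$ on $\overline B$ when $\varepsilon=0$. Therefore

$$\mathcal F_0'(0)(\psi,\gamma,\mu)=\Big((\Sigma-\tfrac12)\psi+\gamma+\mu\cdot e^{i\theta},\ \ 2\pi\!\int\psi,\ \ \frac1\pi\!\int\psi e^{i\theta}\Big),$$

where $\Sigma$ is convolution with $-\frac1{2\pi}\log|1-e^{i\theta}|$. This compact operator annihilates constants and multiplies $e^{in\theta}$ by $1/(2|n|)$ for $n\neq0$. Thus $\mathcal F_0'(0)$ is injective and Fredholm of index zero, hence invertible. The contraction principle gives existence, uniqueness, Lipschitz dependence and uniform convergence to $(y^0,0,0)$.

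To treat the dependence on $\theta$, rotate the data. The triple $(y_a(\cdot+s),\gamma_a,e^{-is}\mu_a)$ solves (3.2) with $g_\varepsilon(e^{is}\cdot,e^{is}\cdot)$, $\phi(e^{is}\cdot)$ and $e^{-is}a$ in place of $g_\varepsilon$, $\phi$ and $a$. Call this equation $\mathcal H(a,s,Z)=0$. The derivatives of $\mathcal H$ of order $n$ are bounded by $C_nA_n$, where $A_n=1+\|\phi\|_{n+1}$, and $\partial_Z\mathcal H$ has a bounded inverse. So $Z$ is smooth in $(a,s)$, with bounded first derivatives.

For $j\ge2$, a derivative of $Z$ of order $j$ is $(\partial_Z\mathcal H)^{-1}$ applied to a sum of terms

$$\mathcal H^{(n)}\big[\partial^{j_1}(a,s,Z),\dots,\partial^{j_n}(a,s,Z)\big],\qquad n\ge2,\quad j_1+\dots+j_n=j .$$

Since $A_n\le CA_j^{(n-1)/(j-1)}$ for $1\le n\le j$, induction bounds each term by $C_jA_j$. Evaluation at $\theta=0$ gives (3.4). The convergence in $C^j$ follows by interpolation. □

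Write $E_a$, $X_a$, $\nu_a$, $\kappa_a$ for the objects associated with this solution, and set

$$\chi_a=1_{E_a},\qquad w_a=v(\chi_a,\nu_a)+\mu_a\cdot(x-a),\qquad V(a)=V_\phi(a)=J(\chi_a).$$

Then $w_a=0$ on $\partial E_a$. If $E=E_y$ and $1_E\in M$, (2.1) gives

$$J(1_E)-V(a)=|E|\,\mu_a\cdot(a(1_E)-a)+O(\|y-y_a\|_0^2).$$

The error is uniform in $\varepsilon$, because the constraint forces $|E|-|E_a|=O(\|y-y_a\|_0/L)$. Varying first $a$ and then $\phi$, we obtain

$$(3.5)\qquad \nabla V(a)=|E_a|\,\mu_a,$$

$$(3.6)\qquad V_{\phi+\varphi}(a)=V_\phi(a)+\int_{E_a}\varphi+O(\|\varphi\|_1^2).$$

Finally, let $\Sigma_a$ be the operator on $L^2(\mathbf T)$ with kernel $G(X_a(\theta),X_a(\theta'))$.

**LEMMA 3.7.** *If $\delta$, $\varepsilon$ and $\|\phi\|_3$ are small, then $\zeta_1$ can be chosen so that, for $|a|\le\delta$:*

(a) *$w_a=-k_a(x)(\xi-y_a(\theta))$ on $\overline\Omega\setminus\{0\}$, where $k_a(x)$ is continuous in $(a,x)$ and lies between two positive constants.*

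(b) *The function $Q'(\chi_a)\circ X_a$ and the two components of $X_a-a$ are linearly independent. Every $\psi\in L^2(\mathbf T)$ orthogonal to these three functions satisfies*

$$\kappa_a\int\psi\,\Sigma_a\psi\le\frac34\int (k_a\circ X_a)\,\psi^2 .$$

*Proof.* On $\overline B_2$, $w_a+\zeta_1$ is $C^1$-close to the function equal to $-\xi/2$ in $B$ and to $-\frac12\log|x|$ outside. It depends continuously on $a$ in $C^1$ and vanishes on $\partial E_a$. Choose $\zeta_1$ so large that $w_a\le-1$ outside $B_2$. This gives (a), with $k_a\circ X_a$ close to $1/2$.

After multiplication by constants, the three functions in (b) are $1+O(1/L)$, $\cos\theta+o(1)$ and $\sin\theta+o(1)$, so they are independent. Let $\psi$ be orthogonal to them, with norm one. Then $L(\int\psi)^2=O(1/L)$, and the Fourier coefficients of $\psi$ of order $\pm1$ are small. The kernel of $\Sigma_a$ differs from $L$ plus the kernel of $\Sigma$ by a uniformly small function, and $\kappa_a$ is close to $1$. The left side of the inequality is therefore at most $\frac14+o(1)$, while the right side is $\frac38+o(1)$. □

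## 4. Prescribing the Reduced Function

**THEOREM 4.1.** *There are $\delta,\varepsilon_1>0$ and an integer $D$ such that the following holds. If $0<\varepsilon<\varepsilon_1$, and if $V^\sharp\in C^\infty(\overline B_\delta)$ satisfies $\|V^\sharp\|_D<\varepsilon_1$, then there is a positive smooth $\zeta$ of the form* (3.1) *for which the conclusions of Lemma* 3.7 *hold and $V-V^\sharp$ is constant on $\overline B_\delta$.*

By (3.6), the linearized problem is to find a function with given integrals over the sets $E_a$. The following lemma solves it, with a loss of derivatives. The method is filtered back-projection, as in G. Beylkin [6].

**LEMMA 4.2.** *Let $Y\in C^\infty(\overline B_3\times\mathbf T)$, with $\|Y-a\cdot e^{i\theta}\|_8$ smaller than a certain absolute constant. For each $F\in C^\infty(\overline B)$ there is $\Phi\in C^\infty(\mathbf R\times\mathbf T)$ such that*

$$\int_{\mathbf T}\Phi(Y(a,\theta),\theta)\,d\theta=F(a)\ \text{ on }\overline B,\qquad \|\Phi\|_j\le C_j\big(\|F\|_{j+6}+\|Y\|_{j+10}\|F\|_4\big).$$

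*Proof.* For $g\in C_c^\infty(B_2)$, put

$$\Phi_g(\xi,\theta)=\frac1{4\pi^2}\int_0^\infty\Big(\int e^{i\tau(\xi-Y(a',\theta))}g(a')\,da'\Big)\tau\,d\tau .$$

In the inner integral, take $Y(a',\theta)$ and $a'\cdot ie^{i\theta}$ as variables. Apart from the factor $e^{i\tau\xi}$, it becomes the Fourier transform in the first variable of a compactly supported function. The $C^j$ norm of that function, including derivatives in $\theta$, is at most $C_j(\|g\|_j+\|Y\|_{j+1}\|g\|_1)$. Hence

$$(4.3)\qquad \|\Phi_g\|_j\le C_j(\|g\|_{j+3}+\|Y\|_{j+4}\|g\|_1).$$

Next, write $Y(a,\theta)-Y(a',\theta)=(a-a')\cdot n$, where $n=\int_0^1\nabla_aY(a'+s(a-a'),\theta)\,ds$ is close to $e^{i\theta}$. For fixed $a,a'$, the map $(\tau,\theta)\mapsto\omega=\tau n$ is a diffeomorphism onto $\mathbf R^2\setminus\{0\}$. This change of variables (Kuranishi's) gives

$$(4.4)\qquad \int_{\mathbf T}\Phi_g(Y(a,\theta),\theta)\,d\theta=\frac1{4\pi^2}\int\!\!\int e^{i(a-a')\cdot\omega}A(a,a',\arg\omega)\,g(a')\,da'\,d\omega,$$

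with $A=1/\det(n,\partial_\theta n)$. To justify it, insert a smooth cutoff in $\tau/R$ and let $R\to\infty$. On both sides the integral in $a'$ decays rapidly, uniformly in $R$. Moreover, $\|A-1\|_5$ is small and $\|A\|_j\le C_j\|Y\|_{j+2}$.

Fix $\rho\in C_c^\infty(B_2)$ equal to $1$ on $B$. Let $K$ be the operator on the right of (4.4), with $A$ replaced by $b=\rho(a)\rho(a')(A-1)$. We estimate it in the norms $[g]_j=\int(1+|\omega|)^j|\hat g(\omega)|\,d\omega$.

The Fourier transform of $b$ in $(a,a')$ satisfies

$$|\hat b(\sigma,\sigma',\arg\omega)|\le C_j\|b\|_j(1+|\sigma|+|\sigma'|)^{-j}.$$

Thus $K$ is a superposition, over $(\sigma,\sigma')\in\mathbf R^4$, of operators that translate $\hat g$ by $\sigma+\sigma'$ and multiply it by a function obeying this bound. Since $(1+|\omega+s|)^j\le2(1+|\omega|)^j+C_j|s|^j$, we get

$$[Kg]_0\le C\|b\|_5[g]_0,\qquad [Kg]_j\le C\|b\|_5[g]_j+C_j\|b\|_{j+5}[g]_0,$$

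with $C$ independent of $j$. We may assume that $C\|b\|_5\le1/2$. Then $[K^lg]_j\le2^{-l}[g]_j+l\,2^{1-l}C_j\|b\|_{j+5}[g]_0$.

Extend $F$ to a compactly supported function by an operator bounded in every $C^j$, so that $[F]_j\le C_j\|F\|_{j+3}$. The series $g=\sum_{l\ge0}(-K)^lF$ solves $g+Kg=F$, and

$$\|g\|_j\le C_j(\|F\|_{j+3}+\|Y\|_{j+7}\|F\|_3).$$

By (4.3) and (4.4), $\Phi=\operatorname{Re}\Phi_{\rho g}$ has the required properties. □

*Proof of Theorem* 4.1. Let $m=12$. By Lemma 3.3 we can fix first $\delta$ and then $\varepsilon_0\le1$ so that, whenever $\varepsilon<\varepsilon_0$ and $\|\phi\|_{2m}<\varepsilon_0$, Lemma 3.7 applies, $\pi L+\phi>0$, and Lemma 4.2 applies to $Y(a,\theta)=\delta^{-1}y_{\delta a}(\theta)$.

Let $F\in C^\infty(\overline B_\delta)$, and let $\Phi$ be given by Lemma 4.2 for $F(\delta\,\cdot)$. Take a cutoff $\rho_1(\xi)$ equal to $1$ for $|\xi|\le1/8$ and to $0$ for $|\xi|\ge1/4$. The function $R_\phi F=\partial_\xi[\rho_1(\xi)\Phi(\xi/\delta,\theta)]$ is smooth on $\mathbf R^2$, and $\int_{E_a}R_\phi F=F(a)$. Set $P(\phi)=V_\phi-V_0(0)-V^\sharp$. By (3.4) and (3.5),

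$$(4.5)\qquad \|P(\phi)\|_j\le C_j(1+\|\phi\|_{j+m}),\qquad \|R_\phi F\|_j\le C_j(\|F\|_{j+m}+\|\phi\|_{j+m}\|F\|_m).$$

Here $C_j$ is independent of $\varepsilon$, and depends on $V^\sharp$ only through a bound for $\|V^\sharp\|_j$.

We solve $P(\phi)=0$ by Moser's iteration [15], [21], giving the details because uniformity in $\varepsilon$ matters. Let $\Pi_t$, $t\ge1$, be smoothing operators with $\|\Pi_t\varphi\|_{j+l}\le Ct^l\|\varphi\|_j$ and $\|\varphi-\Pi_t\varphi\|_0\le Ct^{-j}\|\varphi\|_j$. Starting from $\phi_0=0$ and $t_0\ge2$, put

$$F_n=P(\phi_n),\qquad \varphi_n=R_{\phi_n}F_n,\qquad \phi_{n+1}=\phi_n-\Pi_{t_n}\varphi_n,\qquad t_{n+1}=t_n^{3/2}.$$

As long as $\|\phi_n\|_{2m}<\varepsilon_0$, (4.5) gives $1+\|\phi_{n+1}\|_{j+2m}\le C_jt_n^{2m}(1+\|\phi_n\|_{j+2m})$. Since $t_0\cdots t_{n-1}\le t_n^2$ and $C_j^n\le C_j't_n$, it follows that

$$\|\phi_n\|_j+\|F_n\|_j\le C_jt_n^{5m}\quad\text{for all }j,$$

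with constants independent of $n$ and $t_0$.

Suppose also that $\|F_n\|_0\le t_n^{-30m}$. Interpolation gives $\|F_n\|_j\le C_jt_n^{-29m}$, whence $\|\varphi_n\|_j\le C_jt_n^{-24m}$ for all $j$. By (3.6),

$$\|F_{n+1}\|_0\le C\|\varphi_n-\Pi_{t_n}\varphi_n\|_0+C\|\varphi_n\|_1^2\le Ct_n^{-48m}.$$

Fix $t_0$ so large that the right side is at most $t_{n+1}^{-30m}$, and that the resulting bound for $\sum\|\Pi_{t_n}\varphi_n\|_{2m}$ is less than $\varepsilon_0$. Only finitely many $C_j$ enter this choice. Hence, for some $D$, one $t_0$ serves for all $\varepsilon<\varepsilon_0$ and all $V^\sharp$ with $\|V^\sharp\|_D\le1$.

The induction starts if $\|P(0)\|_0\le t_0^{-30m}$. By Lemma 3.3 and (3.5), this is true when $\varepsilon_1$ is small. Then $\phi_n$ converges in every $C^j$ to a zero of $P$. □

## 5. Estimates for One Step of the Algorithm

We now fix $\varepsilon$ and $\zeta$ as in Lemma 3.7. Constants may depend on them, but never on $\lambda$. For small $\delta_1>0$, consider the open set

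$$\mathcal N=\{p\in M;\ |a(p)|<\delta,\ |p-\chi_{a(p)}|_{L^1}<\delta_1\}.$$

For $p\in\mathcal N$ we write

$$a=a(p),\qquad q=p-\chi_a,\qquad N=\int|w_a||q|=-(w_a,q),\qquad e=J(p)-V(a).$$

Since $\int(x-a)q=0$, (2.1) gives $e=N-\frac{\kappa_a}2(Sq,q)$. Also,

$$(5.1)\qquad v(p,\nu)=w_a+\kappa_aSq+(\nu-\nu_a)Q'(p)-\mu_a\cdot(x-a).$$

We shall compare the two quantities

$$R(p,\nu)=\max_{0\le p'\le1}(v(p,\nu),p'-p)=\int|v|\,|p-1_{\{v>0\}}|,\qquad T=\min\{1,\ \sqrt N+|\mu_a|+|\nu-\nu_a|\}.$$

Part (b) of the next lemma is a stability estimate of the kind used in [8]. Part (c) is what controls the iteration.

**LEMMA 5.2.** *If $\delta_1$ is small, then for all $p\in\mathcal N$ and $\nu\in\mathbf R$:*

(a) $|q|_{L^1}+|Sq|_{C^{0,1/4}}\le C\sqrt N$;

(b) $N/8\le e\le N$;

(c) $R(p,\nu)\ge cT^2$.

*Proof.* (a) Let $m(\theta)=\int|q|\,d\xi$. From $|q|\le1$ and Lemma 3.7(a) we get $N\ge c\int m^2d\theta$, which bounds $|q|_{L^1}$. The part of $q$ outside the ring $\frac12\le|z|\le\frac32$ has $L^2$ norm at most $C\sqrt N$, so its potential is controlled by $H^2$ regularity. For $z$ in the ring,

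$$|G(x,z)-G(x',z)|\le C|x-x'|^{1/4}\big(|x-z|^{-1/4}+|x'-z|^{-1/4}\big),$$

and $|x-z|$ is at least a constant times the angle between $x$ and $z$. By the Cauchy–Schwarz inequality, the integral of $|x-z|^{-1/4}|q(z)|$ over the ring is at most $C|m|_{L^2}$. This proves (a).

For (b) and (c) we use a compactness argument. Consider $p_n\in\mathcal N$ and numbers $T_n>0$ with $\sqrt{N_n}\le T_n\to0$. Along a subsequence,

$$a_n\to a,\qquad N_n/T_n^2\to\bar N,\qquad T_n^{-1}\int q_n\,d\xi\rightharpoonup\bar q\ \text{ in }L^2(\mathbf T).$$

Outside any neighborhood of $\partial E_a$, the mass of $|q_n|/T_n$ is $O(T_n)$. Hence $q_n/T_n$ converges weakly to the image of the measure $\bar q\,d\theta$ under $X_a$. By (a), $Sq_n/T_n$ converges uniformly to the potential of this measure, whose trace on $\partial E_a$ is $\Sigma_a\bar q$.

The relations $(Q'(p_n)+Q'(\chi_{a_n}),q_n)=0$ and $\int(x-a_n)q_n=0$ show that $\bar q$ is orthogonal to the three functions of Lemma 3.7(b). Furthermore, $|q_n|\le1$ and $q_n$ has the sign of $\xi-y_{a_n}$. Therefore $\int|\xi-y_{a_n}||q_n|\,d\xi\ge\frac12(\int q_n\,d\xi)^2$ on any interval. Apply this in a thin strip around $\partial E_a$, let $n\to\infty$, and then shrink the strip. With $k=k_a\circ X_a$, we obtain

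$$(5.3)\qquad \bar N\ge\frac12\int k\bar q^2,\qquad \kappa_a\int\bar q\,\Sigma_a\bar q\le\frac34\int k\bar q^2 .$$

(b) The upper bound is clear. If the lower bound fails for arbitrarily small $\delta_1$, take a sequence of counterexamples and $T_n=\sqrt{N_n}$. By (5.3), $e_n/N_n\to1-\frac{\kappa_a}2\int\bar q\,\Sigma_a\bar q\ge\frac14$, a contradiction.

(c) Suppose that $|q_n|_{L^1}\to0$ and $R(p_n,\nu_n)<T_n^2/n$, where $T_n$ is the value of $T$ for $(p_n,\nu_n)$. The choices $p'=0$ and $p'=1$ show that $\nu_n$ is bounded. We may thus assume that $\nu_n\to\nu$ and $a_n\to a$. Then $R(\chi_a,\nu)=0$, so $v(\chi_a,\nu)$ vanishes on $\partial E_a$. By (5.1) and linear independence, $\nu=\nu_a$ and $\mu_a=0$. Hence $T_n\to0$, and the compactness argument applies.

Let $\bar\nu$ and $\bar\mu$ be subsequential limits of $(\nu_n-\nu_{a_n})/T_n$ and $\mu_{a_n}/T_n$. Then

$$(5.4)\qquad \bar N^{1/2}+|\bar\mu|+|\bar\nu|=1 .$$

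By (5.1), $(v(p_n,\nu_n)-w_{a_n})/T_n$ converges uniformly to a continuous function, whose trace is

$$f=\kappa_a\Sigma_a\bar q+\bar\nu\,Q'(\chi_a)\circ X_a-\bar\mu\cdot(X_a-a).$$

In the definition of $R$, take for $p'$ the characteristic function of $\{\xi<y_{a_n}+T_nf/k\}$. Dividing by $T_n^2$ and passing to the limit, we find

$$0\ge\frac12\int\frac{f^2}k-\int f\bar q+\bar N=\frac12\int\frac{(f-k\bar q)^2}k+\Big(\bar N-\frac12\int k\bar q^2\Big).$$

Both terms on the right are nonnegative, so both vanish. Multiplying $f=k\bar q$ by $\bar q$ and using orthogonality and (5.3), we get $\bar q=0$. Then $\bar N=0$ and $f=0$, whence $\bar\nu=0$ and $\bar\mu=0$. This contradicts (5.4). □

**PROPOSITION 5.5.** *Let $p\in\mathcal N$, and let $p^+$ be obtained from $p$ by one step of* (2.2), *with any $\lambda\ge0$. Set*

$$d=|p^+-p|_{L^1},\qquad \Delta=J(p)-J(p^+),\qquad s=\sqrt e+|\nabla V(a)|.$$

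*Then*

$$(5.6)\qquad \Delta\ge c\,s\,d,\qquad \Delta\ge\frac{c\,s^3}{1+\lambda},\qquad d\le C\sqrt s .$$

*Proof.* Let $\nu$ be the multiplier of the step and $v=v(p,\nu)$. By (2.2), $v(p^+-p)\ge0$ and $\lambda|p^+-p|\le|v|$. Where $v\ne0$,

$$|p^+-p|=\min\{|p-1_{\{v>0\}}|,\ |v|/\lambda\}.$$

In the vortex case $\nu>0$, since otherwise $v<0$ and $Q(p^+)<Q(p)$. So $\kappa>0$ in both cases, and (2.1) gives $\Delta\ge\int|v||p^+-p|$.

By (3.5) and Lemma 5.2, $s$ is comparable to $\sqrt N+|\mu_a|$, and $s\le CT$. For the first two inequalities we may therefore assume that $T>0$. The set $\{|v|<T\}$ has measure at most $CT$. This is trivial if $T=1$. Otherwise it follows from Lemma 3.7(a), because (5.1) gives $|v-w_a|\le CT$.

Let $\sigma=\min\{1,T/\lambda\}$, with $\sigma=1$ if $\lambda=0$. For a small fixed $r\in(0,1)$, Lemma 5.2(c) yields

$$\Delta\ge r\sigma\int_{\{|v|\ge rT\}}|v|\,|p-1_{\{v>0\}}|\ge r\sigma\big(R(p,\nu)-CrT^2\big)\ge c\,\sigma T^2 .$$

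Since $\sigma\ge T/(1+\lambda)$, this proves the second inequality. On $\{|v|<T\}$ we have $|p^+-p|\le\sigma$. Hence $d\le\Delta/T+C\sigma T\le C\Delta/T$, which proves the first.

For the third, suppose that $\nu\ge\nu_a$. By (5.1), $v\ge w_a-Cs$, so $p^+<p$ only where $w_a\le Cs$. Therefore

$$\int(p-p^+)_+\le|q|_{L^1}+|E_a\cap\{w_a\le Cs\}|\le Cs .$$

The constraint gives $(Q'(p)+Q'(p^+),p^+-p)=0$. The weight here is bounded, and is at least $c\operatorname{dist}(x,\partial\Omega)$, by Hopf's lemma in the vortex case. Thus $\int\operatorname{dist}(x,\partial\Omega)(p^+-p)_+\le Cs$. Treating separately a boundary strip of width $\sqrt s$, we get $\int(p^+-p)_+\le C\sqrt s$. If $\nu\le\nu_a$, the same argument applies with the positive and negative parts exchanged. □

## 6. Construction of the Example

We now prove Theorem 2.3. Choose $c_\Omega$ so that $\varepsilon<\varepsilon_1$. Translate and scale $\Gamma$ so that it lies in $B_{\delta/2}$.

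*Step 1: The reduced function.* Let $O$ be a component of the complement of $\Gamma$ in the Riemann sphere, with $\partial O=\Gamma$. It is simply connected. Let $f$ map $O$ conformally onto $B$, with $f(\infty)=0$ if $\infty\in O$, and write

$$f=e^{-t+i\vartheta},\qquad \varrho=|\nabla t|=|\nabla\vartheta| .$$

For $a\in O$, $t\to0$ if and only if $\operatorname{dist}(a,\Gamma)\to0$. By the classical distortion theorems [20], for small $t$,

$$(6.1)\qquad c\,t/\varrho\le\operatorname{dist}(a,\Gamma)\le C\,t/\varrho,\qquad \operatorname{dist}(a,\Gamma)\ge c\,t^2 .$$

Choose increasing positive integers $k_n$ such that $r_k^{1/4}\le2^{-n-2}$ for $k\ge k_n$, and define

$$\tau(\Lambda)=\sum_{n\ge1}2^{-n}\exp(-\Lambda/k_{n+1}),\qquad \ell=-\tau'.$$

Then $\tau(k)^4\ge r_k$ for $k\ge k_1$, and $|\tau^{(j)}|\le\ell\le\tau$ for $j\ge1$. As $\Lambda\to\infty$, both $\tau$ and $\ell/\tau$ tend to $0$, and $\ell$ decays more slowly than every exponential.

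For $a\in O$ near $\Gamma$, set

$$\Lambda=\tau^{-1}(t),\qquad h=\exp(-\Lambda),\qquad \psi=4\Lambda-\vartheta .$$

By (6.1) and Cauchy's estimates, the quantities

$$(6.2)\qquad 1/t,\quad 1/\ell,\quad \varrho^{\pm1},\quad 1/\operatorname{dist}(a,\Gamma),\quad\text{and each derivative of }\Lambda\text{ and }\vartheta,$$

are $O(h^{-b})$ for every $b>0$. Let

$$V^\sharp=c_0\,h\,\big(1+\tfrac12\cos\psi\big)$$

for small $t$. Multiply this by a nonnegative cutoff in $t$, equal to $1$ near $t=0$, and extend it by zero. By (6.2), the result is smooth and vanishes to infinite order on $\Gamma$.

For small $c_0>0$, Theorem 4.1 provides $\zeta$. After subtracting a constant from $J$, we have $V=V^\sharp$. For small $t$,

$$(6.3)\qquad |\nabla V|=c_0\,\varrho\,h\Big(\frac{A(\psi)^2}{\ell^2}+\frac{\sin^2\psi}4\Big)^{1/2},\qquad A(\psi)=1+\tfrac12\cos\psi+2\sin\psi .$$

Since $A$ and $\sin$ have no common zero,

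$$(6.4)\qquad h^{1.01}\le|\nabla V|\le h^{0.99}\quad\text{for small }t .$$

*Step 2: An invariant open set.* Let $t_*$ be small, and let $h_*$ be the corresponding value of $h$. Evaluating $t$ and $h$ at $a(p)$, put

$$\mathcal U=\{p\in\mathcal N;\ a(p)\in O,\ t<t_*,\ e<h^{5/4},\ J(p)<c_0h_*/2\}.$$

This set is open in $M$. It contains $\chi_a$ for all $a\in O$ close enough to $\Gamma$.

Let $p\in\mathcal U$. Then $s\le2h^{5/8}$, and (5.6) gives $|a^+-a|\le Cd\le Ch^{5/16}$. By (6.2) and the distortion theorem, the segment $[a,a^+]$ lies in $O$, and along it, as $t\to0$,

$$(6.5)\qquad t,\vartheta\ \text{ vary by }O(\varrho d)=o(\ell),\qquad \Lambda,\ \log\ell,\ \log\varrho\ \text{ vary by }o(1).$$

Also $|p^+-\chi_{a^+}|_{L^1}\le C(d+\sqrt e)$, so $p^+\in\mathcal N$ if $t_*$ is small. The gradient of $V+h^{5/4}$ is $O(h^{0.99})$ on the segment. Therefore

$$e^+-(h^+)^{5/4}\le e-h^{5/4}-\Delta+Ch^{0.99}d .$$

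If $e\ge\frac12h^{5/4}$, then (5.6) gives $\Delta\ge ch^{5/8}d$, which absorbs the last term. If $e<\frac12h^{5/4}$, the last term is at most $Ch^{1.3}<\frac12h^{5/4}$. In both cases $e^+<(h^+)^{5/4}$.

Finally, $c_0h^+/2\le V(a^+)\le J(p^+)\le J(p)<c_0h_*/2$, so $t^+<t_*$. Thus $p^+\in\mathcal U$. The choice of $t_*$ does not depend on $\lambda$.

From now on $p_0\in\mathcal U$, and a subscript $k$ refers to $p_k$. The numbers $J_k=J(p_k)$ are comparable to $h_k$. By (5.6) and (6.4), $J_k-J_{k+1}\ge cJ_k^4/(1+\lambda)$. Hence

$$(6.6)\qquad J_k\downarrow0,\qquad \Lambda_k\to\infty,\qquad \operatorname{dist}(a_k,\Gamma)\to0,\qquad |p_k-\chi_{a_k}|_{L^1}\to0 .$$

*Step 3: The iterates follow the spiral.* Continue $\vartheta$ along the segments $[a_k,a_{k+1}]$, so that $\vartheta_k$ and $\psi_k=4\Lambda_k-\vartheta_k$ are real numbers. We claim that $\psi_k$ is bounded.

The nonincreasing sequence $\mathcal L_k=\log(J_k/c_0)$ satisfies

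$$(6.7)\qquad \mathcal L_k=\Theta(\psi_k)-\vartheta_k/4+o(1),\qquad \Theta(\psi)=\log\big(1+\tfrac12\cos\psi\big)-\psi/4 .$$

Here $\Theta'=-A/(4+2\cos\psi)$. Since $A(-\pi/2)=-1$, there is an interval on which $A\le-1/2$, and $\Theta$ increases on it.

Suppose that $\psi_k$ is not bounded above. Its increments tend to $0$, so it crosses translates of this interval by multiples of $2\pi$, from left to right, at arbitrarily late times. Consider a crossing that begins at time $i$ and ends at time $j$. For $i\le k<j$, (6.3) gives $s_k\ge c\varrho_kh_k/\ell_k$. By (6.5) and (5.6),

$$|\vartheta_{k+1}-\vartheta_k|\le C\varrho_kd_k\le C\ell_k\,\frac{J_k-J_{k+1}}{J_k}\le C\ell_k(\mathcal L_k-\mathcal L_{k+1}).$$

Thus $|\vartheta_j-\vartheta_i|\le o(1)(\mathcal L_i-\mathcal L_j)$. Now (6.7) gives

$$(1+o(1))(\mathcal L_j-\mathcal L_i)=\Theta(\psi_j)-\Theta(\psi_i)+o(1)\ge c>0,$$

which is impossible. A lower bound for $\psi_k$ follows in the same way from right-to-left crossings of an interval around $\pi/2$, where $A\ge1/2$ and $\Theta$ decreases. Consequently,

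$$\vartheta_k=4\Lambda_k+O(1)\to\infty .$$

*Step 4: Proof of* (i) *and* (ii). Let $a'\in O$ tend to a given point of $\Gamma$. Choose the determination $\vartheta'$ of $\arg f(a')$ with $|\vartheta'-4\Lambda(a')|\le\pi$, and let $k$ be the first index with $\vartheta_{k+1}\ge\vartheta'$. Then $k\to\infty$, and $|\vartheta_k-\vartheta'|=o(t_k)$ by (6.5).

By Step 3, $\Lambda_k-\Lambda(a')$ is bounded, so $|t_k-t(a')|\le C\ell_k=o(t_k)$. Hence $|f(a_k)-f(a')|=o(1-|f(a')|)$, and the distortion theorem gives $|a_k-a'|=o(\operatorname{dist}(a',\Gamma))$. Every point of $\Gamma$ is thus a limit point of $a_k$. By (6.6) there are no others, and the limit points of $p_k$ are exactly the $\chi_a$ with $a\in\Gamma$. The maps $a\mapsto\chi_a\in L^1$ and $a\mapsto S\chi_a\in H^1_0$ are continuous and injective. This proves (i).

For $a\in\Gamma$, (3.5) gives $\mu_a=0$. Then $v(\chi_a,\nu_a)=w_a$, and $\chi_a$ is critical by Lemma 3.7(a). The curve $\partial E_a$ is smooth by Lemma 3.3. On the open set $\mathcal N$ we have $J=V+e\ge0=J(\chi_a)$. This proves (ii).

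*Step 5: Proof of* (iii). Let $F$ be one of the functions $1$, $x_1$, $x_2$, $1-2\chi_a$. Cutting it off in a strip of width $r$ along $\partial\Omega\cup\partial E_a$ changes it by $O(r)$ in $L^1$ and leaves a function of norm $O(r^{-1/2})$ in $H^1_0$. Optimizing in $r$, we get

$$(6.8)\qquad |(F,p-p')|\le C|Sp-Sp'|_{H^1_0}^{2/3}\qquad\text{for }p,p'\in M .$$

The increments of $\Lambda_k$ tend to $0$. Hence $\Lambda_k\le k$ and $t_k^4\ge\tau(k)^4\ge r_k$ for large $k$. The scaling of Section 3 changes norms only by a fixed factor. It therefore suffices to show that, for large $k$, no critical point $p$ satisfies $|Sp-Sp_k|_{H^1_0}\le t_k^{7/2}$.

For such a $p$, (6.8) and (6.1) would give

$$|a(p)-a_k|\le Ct_k^{7/3}=o(\operatorname{dist}(a_k,\Gamma)),\qquad |p-\chi_{a_k}|_{L^1}=(1-2\chi_{a_k},p-\chi_{a_k})=o(1).$$

Thus $p\in\mathcal N$, and $a(p)$ is a point of $O$ close to $\Gamma$. By (6.4), $\nabla V(a(p))\ne0$. But $R(p,\nu)=0$ for some $\nu$, so Lemma 5.2(c) and (3.5) give $\nabla V(a(p))=0$. This contradiction completes the proof of Theorem 2.3. □

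We end with two remarks. First, taking $V^\sharp=0$ in Theorem 4.1 gives, in every domain and for small data, a smooth $\zeta$ for which (1.1) or (1.2) has a two-parameter family of locally minimizing patches. Second, the function $\zeta$ of Theorem 2.3 depends on $\Omega$, the constants of the problem, $\Gamma$ and $(r_k)$. The theorem makes no assertion about analytic $\zeta$, about large $I$ or $\eta$, or about the unconstrained problem in Section 3 of [9].
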